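# Restoration of images corrupted by random-valued impulse noise: the tradeoff between accuracy and running time for arbitrary bounded dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of restoring an image patch with $m$ pixels from mixed Gaussian and random-valued impulse noise. The patch is a combination of atoms with entries in $[-1,1]$, and its coefficients have $\ell_1$-norm at most $R$, where $1\le R\le\sqrt m$. The dictionary has polynomial size and is otherwise arbitrary. The impulse ratio $p\in(0,1)$ is fixed, and $p$, $R$ and the Gaussian noise level $\sigma\le1$ are known. Up to logarithmic factors, the minimax mean squared error is $R^2/m+\sigma R/\sqrt m$, as if the positions of the impulses were given. We construct an algorithm that, in time $\exp(\tilde O(T))$, adds only $(R/\sqrt m)\min\{1,R/\sqrt T\}^{3/2}$ to this error. We give reductions showing that the resulting exponents are conditionally optimal. For polynomial time we assume the planted clique conjecture ($R=1$) or its bipartite version (general $R$). For subexponential time we assume a planted submatrix hypothesis, for which we prove the corresponding low-degree bound. We also show, unconditionally, that exact minimization of the $\ell_1$–$\ell_0$ restoration model can miss the minimax rate by a polynomial factor, however its two parameters are tuned.

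## 1 Introduction

Random-valued impulse noise replaces a fraction $p$ of the pixels by random values from the dynamic range. If the positions of these pixels were known, restoration would be an inpainting problem. Most methods therefore try to find the positions, either with a detector or by solving a non-convex problem. This paper asks how much accuracy is lost by not knowing them, and how much computation is needed to recover it.

We first recall the work that leads to this question.

In [13], Filipović and Jukić represent a noisy patch $\mathbf y$ in a learned dictionary $\mathbf D$ by solving

$$\min_{\mathbf x,\mathbf f}\ \tfrac12\|\mathbf y-\mathbf D\mathbf x-\mathbf f\|_2^2+\lambda_1\|\mathbf x\|_1\quad\text{subject to}\quad\|\mathbf f\|_0\le\lambda_2 \tag{1}$$

on the pixels retained by a detector. They use mixed soft-hard thresholding, study its convergence to a local minimum, and experiment with ratios above one half. Their analysis does not bound the restoration error. Problem (1) is also known as sparse least trimmed squares [1]. Other patch-based methods are given in [7, 20].

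Recovery guarantees under a constant fraction of corruptions are known for random or incoherent matrices [14, 16]. A learned dictionary need not have these properties.

In [6], regression with an arbitrary design and an $\ell_2$-bounded parameter was studied, with adversarial values at random positions and $p<1/2$. The bound on the squared error contains a term of order $m^{-1/2}$ even without dense noise. In [12], general signal sets were treated under symmetric additive outliers. The error there is that of Gaussian noise as large as the dynamic range. The same paper gives a planted clique reduction for sparse principal component analysis with such outliers.

In [9], statistical query and low-degree lower bounds indicate that efficient learning of margin halfspaces with random label flips needs order $\epsilon^{-2}$ samples rather than $\epsilon^{-1}$. The hard instances hide a rare class among the flipped labels, and our lower bound uses the same principle. In [10], a statistical query lower bound was given for noiseless Gaussian regression as $p\to1$. Smooth tradeoffs between time and accuracy are known for sparse principal component analysis [11].

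In this paper we consider arbitrary bounded dictionaries and every fixed $p\in(0,1)$. We show that unknown positions cost only logarithmic factors in accuracy if time is unlimited. In time $\exp(\tilde O(T))$, the impulses cost at most as much as additional Gaussian noise of standard deviation $\min\{1,R/\sqrt T\}^{3/2}$. Under the hardness assumptions of Section 2.1, no algorithm improves the resulting exponents. To our knowledge, neither side of this tradeoff was known. Table 1 shows the simplest case.

Table 1: Worst-case mean squared error for $R=1$ and $\sigma=0$, up to factors $m^{o(1)}$.

| Method | Time | Error | Lower bound |
|---|---|---|---|
| Positions known | polynomial | $m^{-1}$ | unconditional |
| Lasso without detection | polynomial | $m^{-1/2}$ | assuming (PC) |
| Proposed | $\exp(m^\beta)$, $0<\beta\le2/3$ | $m^{-1/2-3\beta/4}$ | assuming (SUB) |
| Global minimizer of (1) | any | at least $m^{-3/5}$ | unconditional |

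### 1.1 Notation and organization of the paper

Vectors and matrices are set in bold, $\|\cdot\|$ is the Euclidean norm, and $\mathbf v_A$ is the restriction of $\mathbf v$ to $A$. We put $q=1-p$ and $L=\log(2mn)$, where $n$ is the number of atoms. Constants, including those hidden in $\lesssim$, depend only on $p$. In Section 2, "with high probability" means with probability $1-O(m^{-2})$. Algorithms may be randomized. They handle real numbers to polynomially many bits, and we ignore rounding.

For $m$ a power of two, $\mathbf H$ is the $m\times m$ Sylvester–Hadamard matrix. The coefficients of $\mathbf z$ in $\mathbf H$ have $\ell_1$-norm

$$\|\mathbf z\|_{\mathbf H}:=\|\mathbf H^T\mathbf z\|_1/m\le\|\mathbf z\|. \tag{2}$$

Section 2 states the results and analyzes the algorithm. Section 3 proves the lower bounds, and Section 4 concludes.

## 2 Main

### 2.1 Model and results

Let $\mathbf D\in[-1,1]^{m\times n}$, $1\le R\le\sqrt m$ and $0\le\sigma\le1$. The clean patch $\mathbf u$ belongs to

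$$\mathcal U=\{\mathbf D\mathbf x:\|\mathbf x\|_1\le R\}\cap[-1,1]^m .$$

The pixels are corrupted independently. With probability $q$ we observe $y_i=u_i+\xi_i$, where $\xi_i\sim N(0,\sigma^2)$. With probability $p$, the value $y_i$ is drawn from the uniform law $\nu$ on $[-1,1]$.

An estimator receives $\mathbf y,\mathbf D,R,p,\sigma$. Its *risk* is $\mathbb E\|\hat{\mathbf u}-\mathbf u\|^2/m$. Its *worst-case risk* is the supremum over all such $\mathbf D$ with $n\le m^4$ and all $\mathbf u\in\mathcal U$. Put

$$\Phi(t)=\frac{R^2}{m}+\frac{R}{\sqrt m}\left(\sigma+t^{3/2}\right).$$

**Theorem 1.** *The following hold for every $\mathbf D$ and $\mathbf u\in\mathcal U$.*

*(a) For each $t\in[1/m,1]$, the estimator of Sections 2.3 and 2.4 runs in time $\exp(O(R^2L^2/t^2))$ and has risk $\lesssim L^3\Phi(t)$.*

*(b) The projection of $\mathbf y/q$ onto $\mathcal U$ (a constrained Lasso) is computable in polynomial time and has risk $\lesssim R\sqrt{L/m}$.*

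*(c) If the impulse positions are given, least squares over $\mathcal U$ on the remaining pixels has risk $\lesssim L^3\Phi(0)$.*

For $t=(R^2/m)^{1/3}$ we have $\Phi(t)\le2\Phi(0)$. Thus time $\exp(\tilde O((Rm)^{2/3}))$ suffices to match the bound for inpainting.

In all lower bounds, $m$ is a power of two.

**Theorem 2.** *(a) Every estimator has worst-case risk $\gtrsim\Phi(0)$, even if it is given the impulse positions.*

*(b) Let $R=1$ and $\sigma=0$. There are $\mathbf D$ with $m+1$ atoms and $\mathbf u\in\mathcal U$ with the following property. With probability $1-o(1)$, for all $\lambda_1>0$ and $\lambda_2\ge0$ simultaneously, every global minimizer of (1) on the whole patch satisfies $\|\mathbf D\mathbf x-\mathbf u\|^2/m\gtrsim m^{-3/5}$.*

To state the computational bounds, let $\mathsf P(N,N',K,k,\theta)$ be the following law on $N\times N'$ sign matrices. Choose a set $A$ of $K$ rows and a set $S$ of $k$ columns uniformly at random. Draw the entries independently, with mean $\theta$ on $A\times S$ and mean zero elsewhere.

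Write $\mathsf P_m(N,K,\theta)=\mathsf P(N,m^3,K,m,\theta)$, where $K\le N\le m$ are positive powers of $m$ up to factors $m^{o(1)}$. A *test* accepts this law and rejects the uniform law, each with probability at least $3/4$, for all large $m$. Each assumption below is made for every small $\delta>0$.

* **(PC)** No polynomial-time algorithm finds a clique of size $\lfloor N^{1/2-\delta}\rfloor$ planted in $G(2N,1/2)$ with probability at least $1/2$ for all large $N$.
* **(BPC)** There is no polynomial-time test for $\mathsf P_m(N,K,1)$ when $K\le m^{-\delta}\sqrt N$.
* **(SUB)** If $\theta$ is a negative power of $m$ and $\theta K\le m^{-\delta}\sqrt N$, there is no test for $\mathsf P_m(N,K,\theta)$ running in time $\exp(m^{-\delta}\theta^{-2})$.

The first is the planted clique conjecture [2, 3]. The second is a case of the bipartite planted clique conjecture of [4]. The third is less standard. It is the prediction of the low-degree method [15], as Proposition 1 shows.

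**Theorem 3.** *Let $R=m^\rho$ with $0\le\rho<1/2$, and $\sigma=m^{-\alpha}$ with $0\le\alpha\le\infty$, where $\alpha=\infty$ means $\sigma=0$. Let $\epsilon>0$. In each of the following cases, no estimator has worst-case risk at most $m^{-E-\epsilon}$ for all large $m$.*

*(a) (PC) holds, $\rho=0$, the time is polynomial, and $E=1/2$.*

*(b) (BPC) holds, the time is polynomial, and $E=1/2-\rho$.*

*(c) (SUB) holds, the time is at most $\exp(m^\beta)$ with $\beta>0$, and*

$$E=\min\left\{1-2\rho,\ \ \tfrac12-\rho+\alpha,\ \ \tfrac12-\rho+\tfrac34(\beta-2\rho)_+\right\}.$$

Theorem 1 attains $m^{-E+o(1)}$ in all three cases. Use part (b) for polynomial time and for $\beta\le2\rho$. Otherwise use part (a) with $t=\max\{1/m,RL^2m^{-\beta/2}\}$.

The exponent $3/2$ in $\Phi$ has a simple origin. A search of size $\exp(\tilde O(R^2/t^2))$ locates most pixel values to within $t$. About $tm$ impulses fall inside the resulting windows, and each has size about $t$. They therefore act as noise of variance $t^3$.

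### 2.2 Discretization of the dictionary model

The first lemma is Maurey's sampling argument [17]. The second follows the approach of [19].

**Lemma 1.** *For $0<s\le1$ there is an explicitly enumerable set $\mathcal N_s\subset\mathbb R^m$ such that every $\mathbf v\in\mathcal U$ is within $\ell_\infty$-distance $s/10$ of $\mathcal N_s$. It satisfies $\log|\mathcal N_s|\le M_s:=C_0R^2L^2/s^2$, where $C_0\ge1$ is a constant.*

*Proof.* Let $\mathcal N_s$ consist of all averages of $J=\lceil200R^2(L+1)/s^2\rceil$ vectors from $\{\mathbf 0,\pm R\mathbf d_1,\dots,\pm R\mathbf d_n\}$, where $\mathbf d_j$ are the atoms. Every $\mathbf v\in\mathcal U$ is the mean of a distribution on these $2n+1$ vectors. By Hoeffding's inequality, the average of $J$ independent draws is farther than $s/10$ from $\mathbf v$ with probability at most $2m\exp(-Js^2/(200R^2))<1$. □

**Lemma 2.** *Let $\Omega$ contain each pixel independently with probability at least $q/2$. With high probability, all $\mathbf h\in\mathcal U-\mathcal U$ satisfy*

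$$\|\mathbf h\|^2\lesssim\|\mathbf h_\Omega\|^2+R^2L^3 .$$

*Proof.* Since $\mathcal U$ is convex and symmetric, it suffices to treat $\mathbf h\in\mathcal U$. Let $s$ run through $1/2,1/4,\dots$, stopping at the first value not exceeding $m^{-1/2}$.

For $\mathbf f\in\mathcal N_s$ put $A_{\mathbf f}=\{i:|f_i|>0.9s\}$. Chernoff's bound gives $\Pr(|A_{\mathbf f}\cap\Omega|<q|A_{\mathbf f}|/4)\le e^{-q|A_{\mathbf f}|/16}$. By a union bound, with high probability $|A_{\mathbf f}|\lesssim|A_{\mathbf f}\cap\Omega|+M_s$ for all $s$ and $\mathbf f$. Choosing $\mathbf f$ within $s/10$ of $\mathbf h$, we obtain

$$\#\{i:|h_i|>s\}\lesssim\#\{i\in\Omega:|h_i|>0.8s\}+M_s .$$

Insert this into $\|\mathbf h\|^2\le1+4\sum_ss^2\#\{i:|h_i|>s\}$. The first terms sum to $O(\|\mathbf h_\Omega\|^2)$. The second sum to $O(R^2L^3)$, because there are $O(L)$ scales. □

*Proof of Theorem 1(b) and (c).* If $\mathbf u$ belongs to a subset of $\mathcal U$, and $\mathbf g$ is a point of that subset nearest to $\tilde{\mathbf y}$, then

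$$\|\mathbf g-\mathbf u\|^2\le2\langle\tilde{\mathbf y}-\mathbf u,\mathbf g-\mathbf u\rangle\le4R\|\mathbf D^T(\tilde{\mathbf y}-\mathbf u)\|_\infty. \tag{3}$$

For $\tilde{\mathbf y}=\mathbf y/q$, the entries of $\tilde{\mathbf y}-\mathbf u$ are independent, centered and sub-Gaussian. The right side therefore has expectation $O(R\sqrt{mL})$, which proves (b).

The same argument on the set $\Omega$ of clean pixels gives $\mathbb E\|(\hat{\mathbf u}-\mathbf u)_\Omega\|^2\lesssim\sigma R\sqrt{mL}$. Lemma 2 then gives (c). □

### 2.3 Impulse detection

Impulses will be detected by comparison with a pilot image $\mathbf g$. We construct $\mathbf g$ by running a tournament of Scheffé type [8] at every scale.

Put $s_0=\max\{t,25\sigma\sqrt L\}$. If $s_0>1$, we use the estimator of part (b), whose risk is then $\lesssim\sigma RL/\sqrt m$. So assume $s_0\le1$.

In the analysis, replace $\xi_i$ by zero whenever $|\xi_i|>\sigma\sqrt{6\log m}$. This changes the data with probability $O(m^{-2})$. Hence we may assume that $\xi_i$ is symmetric, has variance at most $\sigma^2$, and satisfies $|\xi_i|\le s_0/10$.

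Assign each pixel to $\Omega_0$ or $\Omega_1$ by an independent fair coin. The *scales* are the numbers $s=2^js_0\le1$ with $j\ge0$. For $\mathbf f,\mathbf f'\in\mathcal N_s$ define

$$V_i(\mathbf f)=\mathbb 1\{i\in\Omega_0\}\Big(\mathbb 1\{|y_i-f_i|\le s/2\}-p\,\nu([f_i-s/2,f_i+s/2])\Big),$$

$$\Delta(\mathbf f,\mathbf f')=\{i:|f_i-f_i'|>s\},\qquad Z(\mathbf f,\mathbf f')=\sum_{i\in\Delta(\mathbf f,\mathbf f')}\big(V_i(\mathbf f)-V_i(\mathbf f')\big).$$

Call $\mathbf f\in\mathcal N_s$ *admissible* if $Z(\mathbf f,\mathbf f')>0$ for every $\mathbf f'\in\mathcal N_s$ with $|\Delta(\mathbf f,\mathbf f')|\ge160M_s/q^2$.

Let $\mathcal F$ be the set of $\mathbf v\in\mathcal U$ that, at every scale $s$, lie within $\ell_\infty$-distance $s/10$ of some admissible point of $\mathcal N_s$. The pilot $\mathbf g$ is a point of $\mathcal F$ nearest to the vector with entries $\tilde y_i=(2/q)y_i\mathbb 1\{i\in\Omega_0\}$. If $\mathcal F$ is empty, we set $\mathbf g=\mathbf 0$.

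**Lemma 3.** *Let $\mathbf e=\mathbf g-\mathbf u$ and $B=\{i:|e_i|>2s_0\}$. There is a constant $C_1\ge1$ such that, with $\Gamma=C_1R^2L^3$, with high probability*

$$\|\mathbf e\|^2\lesssim R\sqrt{mL},\qquad 4s_0^2|B|\le\|\mathbf e_B\|^2\le\Gamma. \tag{4}$$

*Proof.* Fix a scale $s$, and fix $\mathbf f^*\in\mathcal N_s$ within $s/10$ of $\mathbf u$. The subtracted term in $V_i$ cancels the contribution of the impulses, so

$$\mathbb EV_i(\mathbf f)=\tfrac q2\Pr(|u_i+\xi_i-f_i|\le s/2).$$

For $i\in\Delta=\Delta(\mathbf f^*,\mathbf f')$ we have $|u_i+\xi_i-f_i^*|\le s/5$ and $|u_i+\xi_i-f_i'|>4s/5$. Thus the terms of $Z(\mathbf f^*,\mathbf f')$ are independent, lie in $[-2,2]$, and have mean $q/2$. Hoeffding's inequality gives

$$\Pr(Z(\mathbf f^*,\mathbf f')\le0)\le e^{-q^2|\Delta|/32}.$$

By a union bound, with high probability $\mathbf f^*$ is admissible at every scale. In that case $\mathbf u\in\mathcal F$, and the first claim follows from (3) and Hoeffding's inequality.

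Since $Z$ is antisymmetric, any two admissible points satisfy $|\Delta(\mathbf f,\mathbf f')|<160M_s/q^2$. Apply this to $\mathbf f^*$ and an admissible point within $s/10$ of $\mathbf g$. We get

$$\#\{i:|e_i|>2s\}\lesssim M_s\quad\text{at every scale }s.$$

The largest scale exceeds $1/2$, and $|e_i|\le2$. Hence every $i\in B$ satisfies $2s<|e_i|\le4s$ at some scale. Therefore $\|\mathbf e_B\|^2\lesssim\sum_ss^2M_s\lesssim R^2L^3$. The lower bound on $\|\mathbf e_B\|^2$ follows from the definition of $B$. □

### 2.4 Image restoration algorithm

The second phase hard-thresholds the residuals on $\Omega_1$ and solves one convex problem. Put $\tau=3s_0$ and $W_i=[g_i-\tau,g_i+\tau]$, and define

$$w_i=\mathbb 1\{i\in\Omega_1,\ y_i\in W_i\},\qquad b_i=\mathbb 1\{i\in\Omega_1\}\,p\int_{W_i}(y-g_i)\,d\nu(y).$$

The term $b_i$ corrects for windows that extend beyond the dynamic range. The restored patch $\hat{\mathbf u}$ solves

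$$\min_{\mathbf v\in\mathcal U}\ \sum_i\left(\tfrac12w_i(y_i-v_i)^2+b_iv_i\right)\quad\text{subject to}\quad\sum_i(|v_i-g_i|-\tau)_+^2\le\Gamma. \tag{5}$$

The point $\mathbf g$ is always feasible.

*Proof of Theorem 1(a).* To compute $\mathbf g$, list the admissible points and solve one convex quadratic program for each choice of one such point per scale. Since $\sum_sM_s\lesssim R^2L^2/t^2$, the running time is as stated.

For the risk, work on the event (4). Then $\mathbf u$ is feasible in (5). With $\mathbf h=\hat{\mathbf u}-\mathbf u$ and $\zeta_i=w_i(y_i-u_i)-b_i$, optimality gives

$$\tfrac12\sum_iw_ih_i^2\le\langle\boldsymbol\zeta,\mathbf h\rangle. \tag{6}$$

We bound the right side of (6) from above, and then the left side from below.

Condition on $\Omega_0$ and its pixel values. Then $\mathbf g$ is fixed and the $\zeta_i$ are independent. For $i\in\Omega_1$ their means are

$$\mu_i=q\,\mathbb E\big[\xi_i\mathbb 1\{u_i+\xi_i\in W_i\}\big]+p\,\nu(W_i)\,e_i ,$$

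and $\zeta_i=\mu_i=0$ on $\Omega_0$. For $i\notin B$ the indicator equals one, so the first term vanishes. For $i\in B$ the first term is at most $s_0$ in absolute value. Since $\nu(W_i)\le\tau$, (4) yields

$$\|\boldsymbol\mu\|^2\lesssim\tau^2R\sqrt{mL}+\Gamma. \tag{7}$$

Next, $\operatorname{Var}\zeta_i\le\sigma^2+\tau(\tau+|e_i|)^2$. Using $\|\mathbf e\|^2\le4s_0^2m+\Gamma$ and $\tau\le3$, we obtain

$$\sum_i\operatorname{Var}\zeta_i\lesssim m(\sigma^2+\tau^3)+\Gamma .$$

The $\zeta_i$ are bounded by a constant. Bernstein's inequality for each atom shows that, with high probability,

$$\langle\boldsymbol\zeta-\boldsymbol\mu,\mathbf h\rangle\le2R\|\mathbf D^T(\boldsymbol\zeta-\boldsymbol\mu)\|_\infty\lesssim R\sqrt{mL}\,(\sigma+\tau^{3/2})+\Gamma. \tag{8}$$

For the left side, apply Lemma 2, without conditioning, to the set $\Omega$ of clean pixels in $\Omega_1$. We have $w_i=1$ on $\Omega\setminus B$. The constraint in (5), together with (4), gives

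$$\|\mathbf h_B\|\le\|(\hat{\mathbf u}-\mathbf g)_B\|+\|\mathbf e_B\|\le\tau\sqrt{|B|}+2\sqrt\Gamma\lesssim\sqrt\Gamma .$$

Hence $\|\mathbf h\|^2\lesssim\sum_iw_ih_i^2+\Gamma$. By (6) and (8),

$$\|\mathbf h\|^2\lesssim R\sqrt{mL}\,(\sigma+\tau^{3/2})+\Gamma+\|\boldsymbol\mu\|\,\|\mathbf h\|.$$

Solve this inequality for $\|\mathbf h\|$ and use (7). Since $\tau^2\lesssim\tau^{3/2}\lesssim t^{3/2}+\sigma\sqrt L$, we get $\|\mathbf h\|^2\lesssim mL^3\Phi(t)$. The exceptional events add $O(m^{-2})$ to the risk. □

## 3 Lower bounds

### 3.1 Unlimited running time

Part (a) of Theorem 2 uses the standard hypercube argument; compare [18].

*Proof of Theorem 2(a).* Suppose $\sigma\le R/\sqrt m$. Take $\mathbf D=\mathbf H$, and let $\mathbf u$ be uniform on $\{\pm R/\sqrt m\}^m$. By (2), $\mathbf u\in\mathcal U$. The data say nothing about the signs of the replaced pixels, so the average risk is at least $pR^2/m$.

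Suppose $\sigma>R/\sqrt m$. Choose a power of two $d$ with $d\le R\sqrt m/\sigma<2d$. Split the pixels into $d$ equal blocks, and use the $d\times d$ Hadamard matrix with each row repeated $m/d$ times. Let $\mathbf u$ take independent values $\pm a$ on the blocks, where $a=\sigma\sqrt{d/m}\le1$. Its coefficients have $\ell_1$-norm at most $a\sqrt d\le R$.

Even without impulses, each block mean is observed with Gaussian noise of standard deviation $a$. The average risk is therefore $\gtrsim a^2\ge\sigma R/(2\sqrt m)$. □

The reason for part (b) is that (1) counts retained pixels without regard to which ones they are. A small image feature can be exchanged for the same number of impulses that are cheap to fit.

*Proof of Theorem 2(b).* Let $K$ be the largest power of four with $K^{5/2}\le pm/2200$. On the set $A$ of the first $K$ pixels, let $\mathbf u$ be a tensor power of $(1,1,1,-1)$. Let it be zero elsewhere. All entries of $\mathbf H^T\mathbf u$ are $\pm\sqrt K$, so $\|\mathbf u\|_{\mathbf H}=\sqrt K$. Take $\mathbf D=[\mathbf H\ \ \mathbf u]$.

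By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $1-o(1)$,

$$\#\{i\notin A:\eta/4\le|y_i|\le\eta/2\}\ge p\eta m/8\quad\text{for all }\eta\in[\tfrac12K^{-1/2},1]. \tag{9}$$

Assume (9), and take $\lambda_2\le m$ to be an integer without loss of generality. Problem (1) amounts to minimizing $\frac12\|(\mathbf y-\mathbf D\mathbf x)_I\|^2+\lambda_1\|\mathbf x\|_1$ over $\mathbf x$ and over sets $I$ of $m-\lambda_2$ retained pixels.

For a minimizer, write $\mathbf D\mathbf x=\mathbf z+c\mathbf u$, where $\mathbf z$ is the Hadamard part. Suppose that the error $\mathbf e=\mathbf z+(c-1)\mathbf u$ satisfies $\|\mathbf e\|^2\le K/100$. We derive a contradiction for large $m$.

The same image can be written as $\mathbf e+\mathbf u$. Optimality and (2) give

$$|1-c|\sqrt K-\sqrt K/10\le\|\mathbf z\|_{\mathbf H}\le\sqrt K/10+1 .$$

Thus $|1-c|\le1/4$ and $\|\mathbf z\|^2\le K/4$.

Let $\mathbf r$ be the residual on $I$, extended by zero. Optimality in the Hadamard coefficients gives $\|\mathbf H^T\mathbf r\|_\infty\le\lambda_1$, and hence $\|\mathbf r\|\le\lambda_1$.

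Let $\eta$ be the minimum of $1$ and the $K$-th smallest value of $|y_i-z_i|$ over $i\notin I\cup A$. If there are fewer than $K$ such pixels, let $\eta=1$.

Suppose $\eta<1$. Replace $I\cap A$ by equally many discarded pixels outside $A$ with residuals at most $\eta$, and set $c=0$. This saves at least $3\lambda_1/4$ in the penalty. The new pixels can either be left unfitted, at cost at most $K\eta^2/2$, or be fitted exactly through $\mathbf H$, at cost at most $\lambda_1\sqrt K\eta$. Neither move can lower the objective. Therefore

$$\lambda_1\le K\eta^2\quad\text{and}\quad\eta\ge\tfrac34K^{-1/2}\qquad\text{if }\eta<1. \tag{10}$$

So (9) applies to $\eta$ in every case. Among the pixels counted there, at most $16K/\eta^2$ have $|z_i|>\eta/8$. The others have residuals in $[\eta/8,5\eta/8]$, and fewer than $K$ of them are discarded. Our choice of $K$ gives $17K/\eta^2\le p\eta m/16$. At least $p\eta m/16$ retained pixels thus have residual at least $\eta/8$, so

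$$\lambda_1^2\ge\|\mathbf r\|^2\ge p\eta^3m/1024 .$$

If $\eta<1$, this and (10) imply $pm\le1024K^2$, which is false for large $m$. If $\eta=1$, then $\lambda_1\gtrsim\sqrt m$. Setting $c=0$ while keeping $I$ now saves $3\lambda_1/4$ and adds at most $\frac12\|(\mathbf y-\mathbf z)_A\|^2\le2K$. This contradicts optimality.

Hence $\|\mathbf e\|^2>K/100\gtrsim m^{2/5}$. □

### 3.2 Hiding a planted submatrix among the impulses

The reduction must create a dictionary and a noisy patch without knowing the planted set. The noise must have the correct law given the dictionary, and the clean patch must lie exactly in $\mathcal U$. The next lemma achieves both.

**Lemma 4.** *Let $\sigma\le1/\log m$, $r\in\{1,3\}$, $0<t\le1/2$ and $\gamma=pt/4$. Suppose that $N\to\infty$ and*

$$N\le\gamma m/4,\qquad K\le2k,\qquad\binom kr\ge m,\qquad15t\le R\theta^r,\qquad\binom{N'}r+m\le m^4 .$$

*Suppose an estimator has worst-case risk $o(Kt^2/m)$. Given $K$ and $\mathbf G\sim\mathsf P(N,N',K,k,\theta)$, one call to the estimator and polynomial extra work produce a set $\hat A$ such that $|\hat A\triangle A|=o(K)$ with probability at least $0.9-o(1)$.*

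*Proof.* Replace Gaussian noise values larger than $1/2$ in absolute value by zero. This changes the law of the data by $o(1)$ in total variation.

*Pixel laws.* Let $Q_0$ be the law of an observed pixel whose clean value is zero. Let $Q_1$ be its law when the clean value $v$ is uniform on $[t/2,t]$. The variable $v+\xi$ lies in $[-1,1]$ and has density at most $2/t$. Hence $Q_1\le(4/t)\nu$, and $\gamma Q_1\le p\nu\le Q_0$. We can therefore write

$$Q_0=\gamma Q_1+(1-\gamma)Q' \tag{11}$$

for a probability law $Q'$, which can be sampled by rejection.

*Construction.* Draw $M\sim\mathrm{Bin}(m-K,\gamma)$, and abort if $M<N-K$. Since $\mathbb EM\ge2N$, this has probability $o(1)$. Append fresh uniform sign rows to $\mathbf G$ until there are $m$ rows. Call the first $K+M$ rows *carriers*; they include all rows of $\mathbf G$.

For each carrier $i$, draw $v_i$ uniformly from $[t/2,t]$, and corrupt it according to the noise model to obtain $y_i$. Multiply the entries of that row by independent signs with mean $(v_i/t)^{1/r}$. For every other row, draw $y_i$ from $Q'$.

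Permute the rows and their values $y_i$ at random. Call the resulting matrix $(a_{ij})$, and identify $A$ with its image under the permutation. The dictionary $\mathbf D$ consists of $\mathbf H$ and, for each set $J$ of $r$ columns, the atom $\big(\prod_{j\in J}a_{ij}\big)_{i\le m}$. Define $u_i=v_i$ on $A$ and $u_i=0$ elsewhere.

*The noise.* Up to the abort event, this is the experiment with $K$ planted rows, $M$ unplanted carriers and $m-K-M$ other rows, in random order. In that experiment, given $A$, each pixel outside $A$ is a carrier independently with probability $\gamma$. Its row is uniform and independent of its status and value, because a uniform sign remains uniform when multiplied by an independent sign. By (11), its value has law $Q_0$.

For $i\in A$, the row and $y_i$ are independent given $v_i$. Thus, conditionally on $(\mathbf D,\mathbf u)$, the vector $\mathbf y$ follows the noise model.

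*The coefficients.* Give the coefficient $t\theta^{-r}/\binom kr$ to each atom with $J\subset S$, and zero to all other atoms. This vector $\mathbf x_0$ has $\ell_1$-norm $t\theta^{-r}$, and $(\mathbf D\mathbf x_0)_i=t\theta^{-r}U_i$, where $U_i$ is the average of the corresponding products.

Condition on $A$, $S$ and $\mathbf u$. For $i\notin A$ the products are centered and orthonormal, so $\mathbb EU_i^2=1/\binom kr$. For $i\in A$ we have $\mathbb EU_i=\theta^ru_i/t$. Two products are correlated only if their index sets meet, so $\operatorname{Var}U_i\le r^2/k$. Consequently

$$\mathbb E\|\mathbf u-\mathbf D\mathbf x_0\|^2\le(t\theta^{-r})^2\left(\frac{r^2K}{k}+\frac m{\binom kr}\right)\le19\,(t\theta^{-r})^2 .$$

With probability at least $0.9$, this remainder has norm at most $14t\theta^{-r}$. By (2), it is represented exactly by the Hadamard atoms at no greater $\ell_1$ cost. On this event $\mathbf u\in\mathcal U$.

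*Recovery.* Run the estimator. By Markov's inequality, $\|\hat{\mathbf u}-\mathbf u\|^2=o(Kt^2)$ with probability at least $0.9-o(1)$. Let $\hat A$ consist of the rows of $\mathbf G$ whose pixels satisfy $\hat u_i>t/4$. Each element of $\hat A\triangle A$ contributes at least $t^2/16$ to the squared error, which proves the lemma. □

**Lemma 5.** *Assume the hypotheses of Lemma 4 with $r=1$, $N'=m^3$ and $k=m$. If also $\theta^2K/\log m\to\infty$, then one call to the estimator and polynomial extra work give a test for $\mathsf P_m(N,K,\theta)$.*

*Proof.* Compute $\hat A$. Accept if $|\hat A|\le2K$ and the $k$ largest column sums of $\mathbf G$ over the rows in $\hat A$ add up to at least $\theta Kk/2$.

Under the planted law, with probability $1-o(1)$ every row sum over $S$ is within $\theta k/10$ of its mean, since $\theta^2k\ge\theta^2K$. When $|\hat A\triangle A|=o(K)$, the sum over $\hat A\times S$ is then at least $(0.9-o(1))\theta Kk$, and we accept.

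Under the uniform law, a fixed submatrix with at most $2K$ rows and $k$ columns has sum at least $\theta Kk/2$ with probability at most $e^{-\theta^2Kk/16}$. There are $e^{O(k\log m)}$ such submatrices. So we reject with probability $1-o(1)$. □

### 3.3 Limited running time

*Proof of Theorem 3.* If $\alpha=0$, all parts follow from Theorem 2(a). Otherwise $\sigma\le1/\log m$ for large $m$. Suppose that an estimator has worst-case risk at most $m^{-E-\epsilon}$ for all large $m$. Fix a sufficiently small $\delta\in(0,\epsilon/3)$, and write $\gamma=pt/4$ as before.

*(a)* Split the $2N$ vertices of the graph into two fixed halves. Let $\mathbf G$ be the sign matrix of the edges between them. Given the numbers $K$ and $k$ of clique vertices in the two halves, $\mathbf G\sim\mathsf P(N,N,K,k,1)$. With probability $1-o(1)$, both numbers are $(\frac12+o(1))N^{1/2-\delta}$.

Take $r=3$ and $t=1/15$, and let $m$ be the least power of two with $\gamma m\ge4N$. For $\delta<1/6$ the conditions of Lemma 4 hold, and $Kt^2/m\asymp m^{-1/2-\delta}$. Run the reduction for every possible $K$.

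With probability $1-o(1)$, no column outside $S$ is adjacent to more than $0.6K$ rows of $A$, and no row outside $A$ is adjacent to all of $S$. When $|\hat A\triangle A|=o(K)$, the columns adjacent to at least three quarters of $\hat A$ are then exactly $S$. Their common neighbors among the rows are exactly $A$. So we find the clique with probability at least $0.9-o(1)$, contradicting (PC).

*(b)* We weaken the bias and multiply the rows, using a rejection kernel as in [5]. Put

$$\ell=\lceil R^2\rceil,\quad\theta=\frac1{10\sqrt{\ell\log m}},\quad t=\frac{R\theta}{15},\quad N_0=\left\lfloor\frac{\gamma m}{4\ell}\right\rfloor,\quad K_0=\lfloor m^{-\delta}\sqrt{N_0}\rfloor .$$

Let $\pi_0$ be the uniform law on $\{\pm1\}^\ell$, and let $\pi_1$ be the product law with coordinate mean $\theta$. Their likelihood ratio at $\mathbf s$ is at most $\exp(\theta\sum_js_j)$. By Hoeffding's inequality, this bound is at most $3/2$ on an event of $\pi_1$-probability at least $1-m^{-3}$. Let $\pi_1'$ be $\pi_1$ conditioned on that event. Then $\pi_1'\le2\pi_0$.

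Replace each entry $+1$ of an $N_0\times m^3$ matrix by a column vector drawn from $\pi_1'$. Replace each entry $-1$ by one drawn from $2\pi_0-\pi_1'$. Both laws are exchangeable and can be sampled efficiently. Finally, permute the rows at random.

This maps the uniform law to the uniform law. It maps $\mathsf P_m(N_0,K_0,1)$ to within total variation $o(1)$ of $\mathsf P_m(\ell N_0,\ell K_0,\theta)$, since there are at most $m^2$ planted entries. For $K=\ell K_0$ we have

$$\theta^2K=m^{1/2-\rho-\delta-o(1)},\qquad Kt^2/m=m^{\rho-1/2-\delta-o(1)} .$$

Lemma 5 gives a polynomial-time test, contradicting (BPC).

*(c)* If $E$ equals one of the first two terms of the minimum, Theorem 2(a) applies. Otherwise $\max\{\beta,2\rho\}<\frac23(1+\rho)$. Put

$$b=\max\{\beta,2\rho\}+2\delta,\quad\theta=m^{-b/2},\quad t=\frac{R\theta}{15},\quad N=\left\lfloor\frac{\gamma m}4\right\rfloor,\quad K=\left\lfloor\frac{m^{-\delta}\sqrt N}{\theta}\right\rfloor .$$

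Then $\theta^2K\asymp m^{(1+\rho)/2-3b/4-\delta}$, a positive power of $m$ for small $\delta$. Also $K/N\le1/(\theta^2K)\to0$. Moreover,

$$\frac{Kt^2}{m}\asymp m^{-\delta}\,\frac{R}{\sqrt m}\,t^{3/2}\asymp m^{-E-5\delta/2}.$$

Lemma 5 gives a test with running time $\exp(m^\beta)+m^{O(1)}\le\exp(m^{-\delta}\theta^{-2})$. This contradicts (SUB). □

Finally, we prove the low-degree bound behind (SUB). Under the conditions of (SUB), it applies to all degrees up to $\theta^{-2}/2$, and $k^2/N'=1/m$.

**Proposition 1.** *Suppose that $\theta^2(K^2/N+d)\le1$. Let $F$ be a polynomial of degree at most $d$ in the matrix entries, with mean zero and variance one under the uniform law. Under $\mathsf P(N,N',K,k,\theta)$,*

$$|\mathbb EF|^2\le e^{2k^2/N'}-1 .$$

*Proof.* Let $(A,S)$ and $(A',S')$ be independent planted pairs, and put $X=|A\cap A'|$ and $Y=|S\cap S'|$. Expand $F$ in Walsh characters. The Cauchy–Schwarz inequality gives

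$$1+|\mathbb EF|^2\le\sum_{j=0}^d\theta^{2j}\,\mathbb E\binom{XY}{j}\le\sum_{j=0}^d\frac{\theta^{2j}\,\mathbb EX^j\,\mathbb EY^j}{j!}.$$

A fixed set of $i$ rows lies in $A'$ with probability at most $(K/N)^i$. Expand $X^j$ as a sum over $j$-tuples from $A$. Each successive index either repeats an earlier one, in fewer than $j$ ways, or is new, with total weight at most $K^2/N$. Hence $\mathbb EX^j\le(K^2/N+j)^j\le\theta^{-2j}$ for $j\le d$.

The sum is therefore at most

$$\mathbb Ee^Y=\sum_{J\subset S}(e-1)^{|J|}\Pr(J\subset S')\le\big(1+(e-1)k/N'\big)^k\le e^{2k^2/N'}. \qquad\square$$

## 4 Conclusions

For $\ell_1$-bounded patches in an arbitrary bounded dictionary, and a fixed known impulse ratio, unknown impulse positions cost only logarithmic factors in the minimax error. Under the stated assumptions, their computational cost is much larger. For $R=1$ and $\sigma=0$, (PC) implies that polynomial time achieves asymptotically only half of the optimal worst-case PSNR in decibels. This covers mixed soft-hard thresholding with polynomially many iterations and any efficient detector. Solving (1) exactly does not reach the optimal rate either, whereas the multiscale algorithm does.

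These results concern the worst case. The dictionaries in Theorem 3 have on the order of $m^3$ atoms, and the proposed algorithm is not intended for practical use. We have not determined the tradeoff for dictionaries with $O(m)$ atoms, or its sharp dependence on $p$ as $p\to1$. It also remains open whether Theorem 3(c) follows from a more established assumption than (SUB).
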